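# A Quantum Method for Linearly Constrained Quadratic Optimization with Optimal Dependence on the Active Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum linear system algorithms (QLSAs) can run in time polylogarithmic in the dimension $n$, but the quantum methods for linearly constrained quadratic optimization (LCQO) built on them are polynomial in $n$. We identify the parameter responsible for this loss. Suppose that a guess of the optimal active set is wrong in at most $k$ unknown places. We give a quantum algorithm that approximates the optimal value to normalized accuracy $\epsilon$ with $\tilde{\mathcal O}(k/\epsilon^5)$ block-encoding queries and gates. It needs no condition number bound and no quantum random access memory, and $n$ enters only through logarithms. For strongly convex problems it also prepares the solution state. We prove that the linear dependence on $k$ is optimal. For $d$-sparse data and inverse polylogarithmic accuracy, the quantum query complexity is $k\sqrt d$ up to a factor $n^{o(1)}$. For dense problems it thus ranges from $n^{0.5}$ to $n^{1.5}$, according to the quality of the guess. We apply the method to $\ell_1$-norm soft margin support vector machines.

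**Keywords:** Quantum Computing; Quadratic Optimization; Active Set; Query Complexity

## 1. Introduction

An LCQO problem asks for the minimum of a convex quadratic function subject to linear equations and sign constraints. Without the sign constraints, its optimality conditions are a linear system, and a QLSA can give an exponential speedup in the dimension [2]. Much of the work on quantum optimization tries to carry this speedup over to constrained problems.

Quantum interior point methods (QIPMs) [3] solve each Newton system with a QLSA and read the direction out by tomography. Wu, Mohammadisiahroudi, Augustino, Yang and Terlaky [1] developed such a method for LCQO and applied it to support vector machines (SVMs). Its quantum cost carries a factor $n^{1.5}$, of which $n$ comes from tomography. Later QIPMs improve the dependence on accuracy but retain this factor [4]. The quantum central path method [5] is also polynomial in $n$. Methods based on quantum search [6–8] have at least a square-root dependence on the dimension. The polylogarithmic SVM algorithm of [9] solves the least squares SVM, which has no inequalities.

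We show that the cost of the sign constraints is governed by how much of the optimal active set is unknown. Let $k$ bound the number of mistakes in a guess of that set. For example, the guess "no constraint is active" makes one mistake for each nonzero multiplier, even if the solution is dense. The guess may also come from a previous solve.

* **Upper bound (Theorem 1).** Any LCQO problem, including any linear optimization problem, can be solved approximately with $\tilde{\mathcal O}(k/\epsilon^5)$ queries and gates. The exponential speedup of QLSAs therefore survives any number of sign constraints when $k$ and $1/\epsilon$ are polylogarithmic.
* **Lower bound (Theorem 2).** Every quantum algorithm needs $k\sqrt d/\mathrm{polylog}(n)$ queries to $d$-sparse data. This holds even if all condition numbers are polylogarithmic and only the optimal value, or only the solution state, is required.

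Our algorithm is a Douglas–Rachford iteration [14] whose iterates are never read out in full. The standard inexact theory [15] asks for errors that are small in the Euclidean norm. We use errors that may be large in that norm but are entrywise small and one-sided. They are accounted for as in the truncated gradient method [16]. The iterates are represented by one linear system, as in quantum algorithms for differential equations [17].

Earlier lower bounds concern linear systems [10], entrywise normalized linear optimization [7], convex optimization with function oracles [11,12], or tasks whose output is a full classical vector [13]. Our proof follows the recursive plan of Bun and Thaler's hardness amplification [18]. We use a different amplification step, based on band-limited densities, which a well-conditioned quadratic problem can undo.

Section 2 fixes the model. Section 3 presents the algorithm and Section 4 the lower bound. Section 5 treats SVMs, and Section 6 discusses limitations. Two technical proofs are in the appendices.

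## 2. Preliminary

### 2.1. Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|x\|_Q^2=x^TQx$. The all-one vector is $e$, and $\bar e=e/\|e\|$. Scalar functions act on vectors componentwise. The submatrix of $U$ with rows $S$ and columns $S'$ is $U_{S,S'}$. The state with amplitudes $x/\|x\|$ is $|x\rangle$. The notation $\tilde{\mathcal O}$ hides factors polylogarithmic in the dimension and in the inverse accuracies and failure probabilities.

### 2.2. LCQO and Guesses of the Active Set

**Definition 1 (LCQO Problem).** Given $A\in\mathbb R^{m\times n}$ with $m\le n$, a symmetric matrix $Q\succeq0$, and vectors $b$ and $c$, the problem is
$$\min\ f(x)=c^Tx+\tfrac12x^TQx\quad\text{s.t.}\quad Ax=b,\ x\ge0 .$$
A triple $(x^*,y^*,s^*)$ is *optimal* if
$$Ax^*=b,\qquad s^*=Qx^*-A^Ty^*+c,\qquad x^*,s^*\ge0,\qquad (x^*)^Ts^*=0 .$$
We write $f^*=f(x^*)$.

**Definition 2 (Guess).** A *guess* is a set $B\subseteq\{1,\dots,n\}$. It predicts that $s_i^*=0$ for $i\in B$ and that $x_i^*=0$ for $i\notin B$. An index at which the prediction fails is a *mistake*.

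**Assumption 1.** Numbers $R>0$ and $1\le k\le n$ are known such that, for some optimal triple of norm at most $R$, the guess makes at most $k$ mistakes.

We do not assume an interior point, strict complementarity, or full rank of $A$.

### 2.3. Quantum Input and Subroutines

An $\alpha$-*block-encoding* of a matrix $M$ is a unitary whose top-left block is $M/\alpha$. Vectors are treated as one-column matrices.

**Assumption 2.** We are given 1-block-encodings, on $\mathrm{polylog}(n)$ qubits, of $Q$, $A$, $b/R$, $c/R$, and the coordinate projector onto $B$.

A *query* is one use of any of these unitaries, possibly inverted or controlled. Other normalizations are handled by scaling the data.

We also consider *$d$-sparse access* to $Q$ and $A$. Each row and column then has at most $d$ designated positions, outside which its entries vanish. A query returns a designated position or an entry. The case $d=n$ is entrywise access to a dense matrix.

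We use the following known facts.

* **(F1)** Block-encodings can be added and multiplied, and their normalizations add and multiply [20].
* **(F2)** If $M$ has an $\alpha$-block-encoding and $\|M^{-1}\|\le\beta$, then $\tilde{\mathcal O}(\alpha\beta)$ calls give an $\mathcal O(\beta)$-block-encoding of $M^{-1}$ [20].
* **(F3)** If $M$ has an $\alpha$-block-encoding and $\|M\|\le\beta\le\alpha$, then $\tilde{\mathcal O}(\alpha/\beta)$ calls give a $2\beta$-block-encoding of $M$ [20].
* **(F4)** A real number with an $\mathcal O(1)$-block-encoding can be estimated to error $\epsilon$ with $\tilde{\mathcal O}(1/\epsilon)$ calls [21].
* **(F5)** A batch of $S$ look-ups, each in superposition, into a table of $S$ words of polylogarithmic length takes $\tilde{\mathcal O}(S)$ gates [22].
* **(F6)** A $d$-sparse matrix of norm at most 1 has an $\mathcal O(1)$-block-encoding with error $\delta$ that uses $\sqrt d\,(d/\delta)^{o(1)}$ queries [23]; see also [13].

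In (F2) and (F3) the cost is logarithmic in the inverse error. We make these errors inverse polynomially small and omit them below.

We also need a one-sided form of $\ell_\infty$ tomography [24]. Call $\hat a$ a *$\tau$-shrinkage* of $a$ if, for every $i$, the number $\hat a_i$ lies between $0$ and $a_i$ and $|a_i-\hat a_i|\le\tau$.

**Lemma 1.** *Given an $\mathcal O(1)$-block-encoding of a real vector $a$, one can find with high probability a $\tau$-shrinkage of $a$ with $\tilde{\mathcal O}(\tau^{-2})$ nonzero entries. This takes $\tilde{\mathcal O}(\tau^{-2})$ calls, made in two parallel batches.*

*Proof.* See Appendix A. ∎

## 3. A Splitting Method with Sparse Read-Out

Dividing $b$ and $c$ by $R$ divides the optimal triple by $R$ and the optimal value by $R^2$. In the proofs we therefore take $R=1$.

### 3.1. Inexact Splitting for LCQO

Put
$$z=\begin{bmatrix}x\\y\end{bmatrix},\qquad K=\begin{bmatrix}Q&-A^T\\A&0\end{bmatrix},\qquad q=\begin{bmatrix}c\\-b\end{bmatrix},\qquad g=Kz+q=\begin{bmatrix}s\\Ax-b\end{bmatrix}.$$
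Let $E$ project onto the coordinates in $B$ together with the last $m$ coordinates. Define
$$u=Eg+(I-E)z,\qquad v=Ez+(I-E)g .$$
Thus $u$ collects the quantities that are predicted to vanish. We have $u+v=(I+K)z+q$. For any two points $z$ and $z'$,
$$(u-u')^T(v-v')=(z-z')^TK(z-z')=\|x-x'\|_Q^2\ge0. \tag{1}$$
In particular, $I+K$ is invertible.

Let $\psi$ be a separable closed convex function with $\psi\ge\psi(0)=0$. We assume that some point $z^*$ satisfies
$$-v^*\in\partial\psi(u^*),\qquad \|u^*\|^2+\|v^*\|^2\le1,\qquad \|u^*\|_1\le\sqrt k. \tag{2}$$
For LCQO, $\psi$ is the indicator function of $\mathbb R^n_+\times\{0\}^m$. The inclusion in (2) then expresses optimality. The two bounds follow from Assumption 1, because the support of $u^*$ is the set of mistakes. Section 5 uses a different $\psi$.

**Algorithm 1 (Splitting with sparse read-out).**

1. Choose $T$. Set $\tau=1/(T\sqrt k)$ and $p_1=0$.
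2. For $t=1,\dots,T$:
   * (a) Let $z_t$ be the point with $u_t+v_t=p_t$, and let $a_t=u_t-v_t$.
   * (b) Find a $\tau$-shrinkage $\hat a_t$ of $a_t$.
   * (c) Set $w_t=\operatorname{prox}_\psi(\hat a_t)$ and $p_{t+1}=v_t+w_t$.
3. Return $\bar z=\frac1T\sum_t z_t$.

For LCQO, the proximal map takes the positive part of the first $n$ coordinates and sets the others to zero. A bar over an iterate denotes its average over $t=1,\dots,T$.

**Proposition 1.** *Under (2), the vectors $p_t,a_t,w_t,z_t$ have norm at most 4. Moreover,*
$$\|\bar x-x^*\|_Q^2\le2/T,\qquad \|\bar w-\bar u\|\le4/T,\qquad \bar u^T\bar v\le0 .$$

*Proof.* Each component of $\operatorname{prox}_\psi$ is nondecreasing and nonexpansive and fixes $0$. Hence $(w_t)_i$ lies between $0$ and $(a_t)_i$, and $(\hat a_t-a_t)^Tw_t\le0$. Since $\hat a_t-w_t\in\partial\psi(w_t)$, every vector $u'$ satisfies
$$\begin{aligned}(w_t-a_t)^T(w_t-u')&=(w_t-\hat a_t)^T(w_t-u')+(\hat a_t-a_t)^T(w_t-u')\\&\le\psi(u')-\psi(w_t)+\tau\|u'\|_1 .\end{aligned}$$

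Let $\Delta_t=p_{t+1}-p_t$. Then $w_t=u_t+\Delta_t$ and $w_t-a_t=v_t+\Delta_t$. For arbitrary vectors $u',v'$ and $p'=u'+v'$, it follows that
$$\begin{aligned}(v_t-v')^T(u_t-u')-(w_t-a_t-v')^T(w_t-u')&=-\Delta_t^T(p_t-p')-\|\Delta_t\|^2\\&\le\tfrac12\|p_t-p'\|^2-\tfrac12\|p_{t+1}-p'\|^2 .\end{aligned}$$
Adding the two inequalities gives
$$\begin{aligned}&(v_t-v')^T(u_t-u')+\big[\psi(w_t)-\psi(u')+(v')^T(w_t-u')\big]\\&\qquad\le\tfrac12\|p_t-p'\|^2-\tfrac12\|p_{t+1}-p'\|^2+\tau\|u'\|_1 .\end{aligned}\tag{3}$$

First take $(u',v')=(u^*,v^*)$. The bracket is nonnegative by (2). Summing (3) and using (1), we get
$$\sum_{j\le t}\|x_j-x^*\|_Q^2+\tfrac12\|p_{t+1}-p^*\|^2\le\tfrac12\|p^*\|^2+T\tau\sqrt k\le2 .$$
Convexity gives the bound on $\|\bar x-x^*\|_Q^2$. We also get $\|p_t-p^*\|\le2$.

By (1), both $\|a_t-(u^*-v^*)\|$ and $\|z_t-z^*\|$ are at most $\|p_t-p^*\|$. The norm bounds follow, since $\|w_t\|\le\|a_t\|$. Next, $\bar w-\bar u=\bar\Delta=p_{T+1}/T$, which has norm at most $4/T$.

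Finally take $u'=v'=0$. Summing (3) gives $\sum_tu_t^Tv_t\le0$. The function $z\mapsto u^Tv=z^T(Kz+q)$ is convex, so $\bar u^T\bar v\le0$. ∎

The error term in (3) involves only $\|u^*\|_1$. This is why the dimension does not appear.

**Proposition 2.** *For LCQO, $\|A\bar x-b\|\le4/T$, $\ \bar x\ge-(5/T)e$, and $|f(\bar x)-f^*|\le5/T$.*

*Proof.* The last $m$ coordinates of $\bar w$ vanish, so $A\bar x-b$ is the last block of $-\bar\Delta$. For $i\le n$ we have $(w_t)_i\ge0$ and $(w_t-a_t)_i\ge-\tau$. Hence
$$\bar u_i\ge-\bar\Delta_i,\qquad \bar v_i\ge-\tau-\bar\Delta_i .$$
This proves the first two claims.

Put $P=(s^*)^T\bar x+(y^*)^T(A\bar x-b)$ and $D=(x^*)^T\bar s$. In both expressions, an entry of $\bar v$ is always multiplied by the corresponding entry of $u^*$. Therefore
$$P,\ D\ \ge\ -\tau\|u^*\|_1-\|\bar\Delta\|\ \ge\ -5/T .$$
By (1), $\|\bar x-x^*\|_Q^2=\bar u^T\bar v-P-D$. Thus $P+\|\bar x-x^*\|_Q^2\le-D\le5/T$. The last claim follows from the identity $f(\bar x)-f^*=P+\frac12\|\bar x-x^*\|_Q^2$. ∎

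### 3.2. Quantum Implementation

Only the sparse vectors $w_t$ are stored. Once $w_1,\dots,w_{t-1}$ are known, the dense iterates solve the linear system
$$\begin{aligned}(I+K)z_1&=-q,\\(I+K)z_j-\big(E+(I-E)K\big)z_{j-1}&=w_{j-1}-Eq&&(2\le j\le t),\\z_j-z_{j-1}&=0&&(t<j\le t+T).\end{aligned}\tag{4}$$
The last $T$ unknown blocks are auxiliary copies of $z_t$. Let $M_t$ be the matrix of (4).

**Lemma 2.** *We have $\|M_t^{-1}\|\le2T$.*

*Proof.* Since $z^TKz\ge0$,
$$\|(I+K)z\|^2\ge\|z\|^2+\|Kz\|^2\ge\|Ez+(I-E)Kz\|^2 .$$
Consider (4) with an arbitrary right-hand side $r=(r_j)$. For $2\le j\le t$, the inequality above gives
$$\|(I+K)z_j\|\le\|(I+K)z_{j-1}\|+\|r_j\| .$$
Hence every block, including the auxiliary ones, satisfies $\|z_j\|\le\sum_i\|r_i\|\le\sqrt{2T}\,\|r\|$. There are at most $2T$ blocks. ∎

**Theorem 1.** *Under Assumptions 1 and 2, for every $\epsilon\in(0,1)$ there is a quantum algorithm that uses $\tilde{\mathcal O}(k/\epsilon^5)$ queries and further elementary gates. With probability at least $0.99$, it returns $f^*$ to within $\epsilon R^2$. It also returns a circuit with $\tilde{\mathcal O}(\epsilon^{-2})$ queries that is an $\mathcal O(R)$-block-encoding of a vector $\bar x$ satisfying*
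$$\|A\bar x-b\|\le\epsilon R,\qquad\bar x\ge-\epsilon Re,\qquad|f(\bar x)-f^*|\le\epsilon R^2,\qquad\|\bar x-x^*\|_Q^2\le\epsilon R^2 .$$
*With $d$-sparse access and $\|Q\|,\|A\|\le1$, the number of queries is $\tilde{\mathcal O}(k\sqrt d/\epsilon^5)\cdot(kd/\epsilon)^{o(1)}$.*

*Proof.* Run Algorithm 1 with $T=\lceil10/\epsilon\rceil$. Propositions 1 and 2 give the guarantees on $\bar x$. It remains to implement the iterations.

*Queries.* Consider round $t$, and suppose that the earlier rounds succeeded. By (F1), $M_t$ has an $\mathcal O(1)$-block-encoding. Since $\|w_j\|\le4$, the right-hand side of (4) has an $\mathcal O(\sqrt T)$-block-encoding. By Lemma 2 and (F2), the solution of (4) has an $\mathcal O(T^{3/2})$-block-encoding that uses $\tilde{\mathcal O}(T)$ queries.

Averaging the last $T$ blocks is a map with a $T^{-1/2}$-block-encoding. We thus obtain $\mathcal O(T)$-block-encodings of $z_t$ and of
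$$a_t=(I-2E)(z_t-Kz_t-q).$$
Since $\|a_t\|\le4$, (F3) gives an 8-block-encoding of $a_t$. It uses $\tilde{\mathcal O}(T^2)$ queries and prepares the right-hand side $\tilde{\mathcal O}(T)$ times.

Lemma 1 performs Step (b) with $\tilde{\mathcal O}(kT^2)$ calls to this encoding. The $T$ rounds therefore take $\tilde{\mathcal O}(kT^5)$ queries.

*Gates.* Apart from the preparation of stored vectors, there are $\tilde{\mathcal O}(1)$ gates per query. The stored vectors have $S=\tilde{\mathcal O}(kT^3)$ nonzero entries in total. A vector with $S$ nonzero entries can be prepared with $\tilde{\mathcal O}(1)$ look-ups into a table of size $\mathcal O(S)$. One prepares the amplitudes on the positions of a sorted list [25], looks up the index, and erases the position by binary search.

The calls in Lemma 1 run in parallel, so (F5) serves one look-up for all of them with $\tilde{\mathcal O}(S)$ gates. This happens $\tilde{\mathcal O}(T)$ times per round. The total is $\tilde{\mathcal O}(ST^2)=\tilde{\mathcal O}(kT^5)$.

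*Output.* Take $t=T$, average the first $T$ blocks, and apply (F3). This encodes $\bar x$. By (F1) and (F4), $\tilde{\mathcal O}(T)$ uses of this encoding estimate $f(\bar x)$ to within $\epsilon/2$, inside the same budget. The statement for sparse access follows from (F6). ∎

**Corollary 1.** *Let $\mu\in(0,1)$ be known.*

1. *If $Q+A^TA\succeq\mu I$ and $\|x^*\|\ge\mu R$, then $|x^*\rangle$ can be prepared to error $\epsilon$ at cost $k\cdot\mathrm{poly}(1/\mu,1/\epsilon,\log n)$.*
2. *If $m=0$, $Q\succeq\mu I$, and all nonzero entries of $u^*$ are at least $\mu R$, then the mistakes can be listed exactly at cost $k\cdot\mathrm{poly}(1/\mu,\log n)$.*

*Proof.* In the first case, $\mu\|\bar x-x^*\|^2\le2/T+16/T^2$. Choose $T$ accordingly and apply amplitude amplification to the encoding of $\bar x$.

In the second case, $\bar s-s^*=Q(\bar x-x^*)$. Hence $\|\bar w-u^*\|\le4/T+2\sqrt{2/(\mu T)}$, which is below $\mu/2$ for some $T=\mathcal O(\mu^{-3})$. The mistakes are then the indices at which the stored vector $\bar w$ exceeds $\mu/2$. ∎

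**Remark 1.** No classical algorithm has a bound like that of Theorem 1. Let $H=H_l\cdots H_1$ be the normalized Hadamard matrix of order $N=2^l$, written as a product of 2-sparse orthogonal matrices. Estimating $(h')^THh/N$ for $h,h'\in\{\pm1\}^N$ to small constant error takes $\Omega(\sqrt N/\log N)$ classical queries. This holds on distributions under which each string is uniform [19].

Put $\beta=l\bar e$. Minimize $(h')^Tx_l/\sqrt N$ over $x_0,\dots,x_l\ge0$, subject to
$$x_0-\beta=h/\sqrt N,\qquad x_j-\beta=H_j(x_{j-1}-\beta).$$
By Hoeffding's inequality, with probability $1-o(1)$ the solution of these equations is positive and the optimal value is $(h')^THh/N+o(1)$. The guess that no constraint is active then makes no mistakes, and $R=\mathrm{polylog}(N)$.

## 4. Lower Bound for LCQO

We first construct two distributions on strings that low-degree polynomials cannot distinguish. We then distinguish them with a shallow Lipschitz network, and finally write the network as an LCQO problem. Symbols introduced in this section are independent of those in Section 3.

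### 4.1. An Encoding That Raises the Degree

Let $\varphi(\xi)$ be the probability density proportional to $(\sin(\xi/6)/\xi)^6$. It has a finite fourth moment. Its characteristic function $\hat\varphi$ is a positive multiple of a sixfold convolution of the indicator of $[-1/6,1/6]$. Thus $\hat\varphi$ is nonnegative and vanishes outside $(-1,1)$.

For $\sigma=\pm1$, define
$$\nu_\sigma(\xi)=\varphi(\xi)(1-\sigma\cos2\xi),\qquad\text{so that}\qquad\hat\nu_\sigma(\omega)=\hat\varphi(\omega)-\tfrac\sigma2\big(\hat\varphi(\omega-2)+\hat\varphi(\omega+2)\big).$$
This is a classical way to make two characteristic functions agree on $[-1,1]$. Both $\nu_\sigma$ are even probability densities, with the same variance $V$. The identity $|\xi|=\frac1\pi\int(1-\cos\omega\xi)\,\omega^{-2}\,d\omega$ gives
$$\mathbb E_{\nu_\sigma}|\xi|=c_0+\sigma c_1,\qquad c_1=\frac1{2\pi}\int\frac{\hat\varphi(\omega-2)+\hat\varphi(\omega+2)}{\omega^2}\,d\omega>0. \tag{5}$$

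Let $N$ be a large power of two, and let $r\le N$ be a power of two. Let $H$ be the normalized Hadamard matrix of order $r$, and let $D$ be a random diagonal sign matrix. Lemma 3.5 of Rudelson and Vershynin [26], applied to the rows of $\sqrt rH$, states that for $s\ge2$,
$$\mathbb E\max_{|S|\le s}\|(HDH)_{S,S}\|=\mathcal O\big(\sqrt{s/r}\,\log^2r\big).$$
Apply Markov's inequality and a union bound over the values of $s$ that are powers of two. We obtain an orthogonal matrix $U=HDH$ and a number $\Lambda=\mathcal O(\log^6N)$, with $\Lambda\ge2$, such that
$$\|U_{S,S'}\|^2\le\Lambda s/r\qquad\text{whenever }|S|,|S'|\le s. \tag{6}$$
Fix such a $U$ for each $r$. Given diagonal sign matrices $D_1,\dots,D_\ell$, let $G\in\mathbb R^{\ell r\times r}$ stack $UD_1,\dots,UD_\ell$.

**Definition 3 (Encoding).** Given $h\in\{\pm1\}^{r/2}$, draw $\xi_i\sim\nu_{h_i}$ and $\xi_{r/2+i}\sim\nu_{-h_i}$, all independently. Then draw $h'\in\{\pm1\}^{\ell r}$ with independent coordinates and mean $\sin(G\xi)$.

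**Lemma 3.** *Fix $G$. If a polynomial $P$ has degree $\Delta$ and $\Lambda\ell\Delta<r$, then the function $h\mapsto\mathbb E[P(h')\mid h]$ has degree at most $\Lambda\ell\Delta^2/r$.*

*Proof.* We may assume that $\Delta\ge1$. By linearity, consider a multilinear monomial on a set $S$ with $|S|\le\Delta$. Its expectation given $\xi$ is $\prod_{i\in S}\sin((G\xi)_i)$. This is a linear combination of the functions $\exp(\mathrm i\,\omega^T\xi)$, where $\omega=G^Tt$ and $t\in\{0,\pm1\}^{\ell r}$ is supported on $S$.

By (6), every set $S'$ with $|S'|\le\Delta$ satisfies
$$\|\omega_{S'}\|^2\le\|G_{S,S'}\|^2\Delta\le\Lambda\ell\Delta^2/r<\Delta .$$
So fewer than $\Delta$ coordinates of $\omega$ exceed 1 in absolute value. Taking $S'$ to be the set of these coordinates shows that there are at most $\Lambda\ell\Delta^2/r$ of them.

The expectation of $\exp(\mathrm i\,\omega^T\xi)$ is a product of factors $\hat\nu_{\pm1}(\omega_i)$. A factor with $|\omega_i|\le1$ does not depend on $h$. Hence the product depends on at most $\Lambda\ell\Delta^2/r$ bits of $h$. ∎

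The next lemma shows that a linear map recovers $\xi$. Put $\chi=\exp(-V/2)$.

**Lemma 4.** *Fix $h$, draw $\xi$ as in Definition 3, and choose $D_1,\dots,D_\ell$ independently and uniformly. Given these, let $w$ have independent coordinates. Suppose that the law of $w_i$ depends only on $(G\xi)_i$, with mean $\sin((G\xi)_i)$ and second moment $\mathcal O(1)$. Then*
$$\mathbb E\,\big\|G^Tw/(\chi\ell)-\xi\big\|^2=\mathcal O(r/\ell+\Lambda).$$

*Proof.* See Appendix B. ∎

### 4.2. A Hard Network

A *network* is a composition of layers of two kinds. A layer is either the componentwise absolute value, or a linear map of norm at most 1 with at most two nonzero entries per row and column. Networks are 1-Lipschitz and positively homogeneous.

**Proposition 3.** *For every large power of two $N$, there are a number $\gamma\ge1/\mathrm{polylog}(N)$ and a network $\mathcal N:\mathbb R^N\to\mathbb R$, of width at most $N$ and depth $\mathcal O(\log^2N)$, with the following property. Finding the sign of $\mathcal N(h/\sqrt N)$, for $h\in\{\pm1\}^N$ with $|\mathcal N(h/\sqrt N)|\ge\gamma$, requires $N/\mathrm{polylog}(N)$ quantum queries to $h$.*

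*Proof.* Let $K_0=1/(c_1\chi)$. This absolute constant is at least 1, because $c_1\le\sqrt V$. Let $J=\lceil\log_2\log_2N\rceil$, and let $\ell$ be the least power of two with $\ell\ge(2K_0)^{2J}$. Both $\ell$ and $K_0^J$ are polylogarithmic in $N$.

Put $N_j=N/(2\ell)^{J-j}$, so that $N_0\ge\sqrt N$. Start from $h^0=\sigma e\in\{\pm1\}^{N_0}$ and apply the encoding $J$ times. This produces strings $h^j\in\{\pm1\}^{N_j}$. Write $\xi^j$ and $G_j$ for the objects used between $h^j$ and $h^{j+1}$.

*Low-degree polynomials do not detect $\sigma$.* Fix all sign matrices and put $\Theta=2\Lambda\ell^3$. Let $P$ have degree at most $N/(2\Theta)$. Let $\rho_jN_j$ be the degree of $\mathbb E[P(h^J)\mid h^j]$. If $\Theta\rho_{j+1}\le1/2$, then Lemma 3 applies with $r=2N_j$ and gives
$$\Theta\rho_j\le(\Theta\rho_{j+1})^2 .$$
Thus $\Theta\rho_0\le2^{-2^J}\le1/N$, and the degree at level 0 is less than 1. So $\mathbb EP(h^J)$ does not depend on $\sigma$.

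*A network detects $\sigma$.* Define
$$\mathcal D_j(w)=\frac{[\,I,\,-I\,]}{2c_1}\left|\frac{G_j^Tw}{\chi\ell}\right|,\qquad w^j=\frac{[\,I,\,-I\,]}{2c_1}\,|\xi^j|\quad(j<J),\qquad w^J=h^J .$$
Measure vectors of length $N_j$ in the norm $\|\cdot\|/\sqrt{N_j}$. Since $\|G_j\|=\sqrt\ell$, the map $\mathcal D_j$ is $K_0$-Lipschitz in these norms.

Now choose the sign matrices at random. By (5), the coordinates of $w^j$ are, given $h^j$, independent with mean $h^j$ and bounded second moments. Lemma 4 therefore applies to $\xi^j$ and $w^{j+1}$. It shows that $\mathcal D_j(w^{j+1})-w^j$ has expected norm $\mathcal O(\ell^{-1/2}+\sqrt{\Lambda/N_0})$.

By the triangle inequality, $\mathcal D_0\circ\cdots\circ\mathcal D_{J-1}(h^J)-w^0$ has expected norm
$$\mathcal O\Big(JK_0^J\big(\ell^{-1/2}+\sqrt{\Lambda/N_0}\big)\Big)=o(1).$$
The average coordinate of $w^0$ has mean $\sigma$ and variance $\mathcal O(1/N_0)$. We can therefore fix the sign matrices so that, for both values of $\sigma$, the average coordinate of $\mathcal D_0\circ\cdots\circ\mathcal D_{J-1}(h^J)$ is within $1/2$ of $\sigma$ with probability at least $0.99$.

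Let
$$\mathcal N_j(w)=2^{-1/2}[\,I,-I\,]\,\big|\ell^{-1/2}G_j^Tw\big|,\qquad\mathcal N=\bar e^{\,T}\mathcal N_0\circ\cdots\circ\mathcal N_{J-1}.$$
Fast Hadamard transforms and normalized pairwise sums express $\mathcal N$ as a network of depth $\mathcal O(J\log N)$. The average coordinate above equals $K_0^J\mathcal N(h^J/\sqrt N)$. Take $\gamma=K_0^{-J}/2$.

*Conclusion.* The acceptance probability of a quantum algorithm with $t$ queries is a polynomial of degree at most $2t$ [27]. For an algorithm that finds the sign with error at most $1/3$, its mean is at least $0.66$ if $\sigma=1$ and at most $0.34$ if $\sigma=-1$. Hence $2t>N/(2\Theta)$. ∎

### 4.3. From Networks to LCQO

Networks can be written as monotone inclusion problems [28]. We need a symmetric version with a controlled condition number.

Consider a network of depth $L\ge2$, with wires at times $0,\dots,L$. Give each wire two variables, collected in $x=(x^+,x^-)$. Put $p=x^+-x^-$ and $q=x^++x^-$. Let $o$ agree with $q$ on wires that enter an absolute value layer, and with $p$ on all other wires.

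Let $W$ map time $t-1$ to time $t$ by the matrix of layer $t$, using the identity for an absolute value layer. Then $\|W\|\le1$. With $\theta=1-1/L$ and $\eta=1/(2L)$, define the quadratic form
$$F(x)=\big(\|o\|^2-\|p\|^2\big)+\eta\big(\|q\|^2-\|o\|^2\big)+L\|p-\theta Wo\|^2 .$$

**Lemma 5.** *The matrix of $F$ is $\mathcal O(1)$-sparse, and $\eta\|x\|^2\le F(x)\le\mathcal O(L)\|x\|^2$. For $x\ge0$ we have $F(x)\ge L\|p_0\|^2$. Equality holds exactly when $q=|p|$ and, for every $t$, the block $p_t$ is $\theta^t$ times the wire values at time $t$ on input $p_0$.*

*Proof.* The sparsity and the upper bound are immediate. Expanding squares gives
$$L\|p-\theta Wo\|^2-\|p\|^2=(L-1)\|p-Wo\|^2-\theta\|Wo\|^2 .$$
Since $1-\eta-\theta=\eta$ and $\|p\|^2\le2\|p-Wo\|^2+2\|o\|^2$, we obtain
$$F(x)\ge(L-1)\|p-Wo\|^2+\eta\|o\|^2+\eta\|q\|^2\ge\tfrac\eta2\big(\|p\|^2+\|q\|^2\big)=\eta\|x\|^2 .$$

For $x\ge0$ we have $|p|\le|o|\le q$. So the first two terms of $F$ are nonnegative, and both vanish exactly when $q=|p|$. The time-0 block of $p-\theta Wo$ is $p_0$. Given $q=|p|$, the other blocks vanish exactly when each layer is applied with the factor $\theta$. Positive homogeneity completes the proof. ∎

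**Theorem 2.** *There is a constant $C_0$ such that the following holds for all large $n$, with $\lambda=\log^{C_0}n$. Let $\lambda\le k\le n$ and $C_0\le d\le n$. There is a family of LCQO problems with at most $n$ variables such that:*

1. *The matrices $Q$ and $A$ are $d$-sparse, with singular values in $[1/\lambda,1]$, and $\|b\|,\|c\|\le1$. Only the entries of $A$ vary within the family.*
2. *Assumption 1 holds with $R=1$ for the guess that contains every index.*
3. *Every quantum algorithm that estimates $f^*$ to within $1/\lambda$ with probability $2/3$ makes at least $k\sqrt d/\lambda$ queries. So does every algorithm that prepares $|x^*\rangle$ to trace distance $1/\lambda$.*

*Proof.* Let $\Gamma$ be a sufficiently large fixed power of $\log n$, and put $d'=2\lfloor d/8\rfloor$. Take the network of Proposition 3, with depth $L\ge\log_2N$. Choose $N\ge k/\mathrm{polylog}(n)$ so that $(\Gamma+2L+3)N\le k/2$.

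*The source problem.* Replace each bit $h_i$ by a string in $\{0,1\}^{d'}$ with a single 1. This 1 lies in the first half exactly when $h_i=1$. Recovering one bit is a search problem with quantum query complexity $\Theta(\sqrt d)$. Quantum query complexity is multiplicative, up to constants, under composition of partial Boolean functions [29,30]. Finding the sign $\sigma$ of $\mathcal N(h/\sqrt N)$ from these strings therefore takes $k\sqrt d/\mathrm{polylog}(n)$ queries.

*The constraint matrix.* Apply an independent random cyclic shift to each half of each string. Divide the strings into groups of $\lceil d'/\Gamma\rceil$, the last possibly smaller, and give each group its own $d'$ columns. The strings become the rows of a matrix $Y$ with at most $\Gamma N+d'$ columns. Write $Y=Y_++Y_-$ according to the two halves.

Let $l_i$ count the other rows whose 1 is in the same column as that of row $i$. Given row $i$, this is a sum of independent indicators with mean at most $2/\Gamma$. Hence $\mathbb El_i^2\le6/\Gamma$ and $\Pr[l_i\ge j]\le(2/\Gamma)^j$. With probability at least $0.98$,
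$$\frac1N\sum_il_i^2\le\frac{600}{\Gamma},\qquad\|Y\|^2=1+\max_il_i=\mathcal O(\log n). \tag{7}$$
The family consists of the instances that satisfy (7). The vector $\beta=(Y_+-Y_-)Y^T\bar e$ has entries $h_i(1+l_i)/\sqrt N$. It is therefore within $\mathcal O(\Gamma^{-1/2})$ of $h/\sqrt N$.

*The LCQO problem.* Let $\delta=\eta\gamma/L$, and let $x_L^+$ be the positive variable of the output wire. Consider
$$\begin{aligned}\min\ \ &F(x)+\eta\|g\|^2+\eta\|g'\|^2-\delta x_L^+\\\text{s.t.}\ \ &g=\bar e,\quad g'=Y^Tg,\quad x_0^+=Y_+g',\quad x_0^-=Y_-g',\quad(x,g,g')\ge0 .\end{aligned}\tag{8}$$
It has at most $n$ variables, and its matrices are $d$-sparse. Each query to it is simulated by $\mathcal O(1)$ queries to the strings.

The columns of the constraint matrix that belong to $(g,g',x_0^+,x_0^-)$ form a square unit block triangular matrix. By (7), this matrix and its inverse have norm $\mathcal O(\log n)$. The equations fix these variables at nonnegative values. We may thus set their dual slacks to zero and solve for $y^*$. Then $s^*$ has at most $2LN\le k$ nonzero entries.

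*Reading off $\sigma$.* Let $x^\circ$ be the point of equality in Lemma 5 with $p_0=\beta$. Its output variable $(x^\circ)_L^+$ is the positive part of $\theta^L\mathcal N(\beta)$, and $\theta^L\ge1/4$. For large $\Gamma$, this variable is at least $\gamma/8$ if $\sigma=1$, and it is zero if $\sigma=-1$.

Strong convexity gives $F(x)\ge L\|\beta\|^2+\eta\|x-x^\circ\|^2$ on the feasible set. So the minimizer of (8) has $\|x-x^\circ\|\le\delta/\eta=\gamma/L$, and
$$f^*=2\eta+L-\delta(x^\circ)_L^+-\vartheta+\mathcal O(L\Gamma^{-1/2}),\qquad0\le\vartheta\le\frac{\delta^2}{4\eta}=\frac{\delta\gamma}{4L}.$$
For large $\Gamma$, the optimal values in the two cases are separated by $\Omega(\delta\gamma)$, which is inverse polylogarithmic.

The full solution has norm between 1 and $\mathcal O(\sqrt L)$. The amplitude of its state on $x_L^+$ is therefore $\Omega(\gamma/\sqrt L)$ if $\sigma=1$, and at most $\gamma/L$ otherwise. Measuring polylogarithmically many approximate copies determines $\sigma$.

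Finally, all norms and inverse singular values of the data, and the norm of the optimal triple, are polylogarithmic. Rescale the objective, the equations and the pair $(b,c)$ by polylogarithmic factors, and take $C_0$ large. This gives all three claims. ∎

For constant $d$, block-encodings with constant normalization cost $\mathcal O(1)$ sparse queries [20]. Hence the factor $k$ in Theorem 1 is optimal up to logarithms. For general $d$ and $\epsilon=1/\lambda$, the two theorems give the query complexity $k\sqrt d\cdot n^{\pm o(1)}$.

## 5. Application in Support Vector Machine Problems

Let the columns $\phi_i$ of $\Phi\in\mathbb R^{m\times n}$ be data points with labels $\zeta_i=\pm1$, and let $Z=\operatorname{diag}(\zeta)$. The $\ell_1$-norm soft margin SVM problem is
$$\min_{\omega,\beta}\ \tfrac12\|\omega\|^2+C\sum_i\max\{0,\,1-\zeta_i(\omega^T\phi_i+\beta)\}.$$
A point is *on the margin* if $\zeta_i((\omega^*)^T\phi_i+\beta^*)=1$. If every point is on the margin, the problem is a linear system like the one solved in [9]. For hard margin SVMs, this is known to happen with high probability for random data of sufficiently high dimension [31]. Our method pays only for the exceptional points.

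**Corollary 2.** *Suppose that the two classes have equal size, $C\ge1$, and $\Phi^T\Phi\succeq I/\kappa$. Let $\Phi$ and $Z$ be given by 1-block-encodings, and let at most $k\ge1$ points be off the margin. There is a bound $\Pi=\mathrm{poly}(\kappa,1/\epsilon,\log(mn))$ such that, if $k\Pi\le n$, then $k\Pi$ queries and gates suffice to prepare $|\omega^*\rangle$ and to estimate $\beta^*$, both to error $\epsilon$.*

*Proof.* The dual problem minimizes $\frac12x^TQx-e^Tx$ subject to $Ax=0$ and $0\le x\le Ce$, where $Q=Z\Phi^T\Phi Z$ and $A=\zeta^T/\sqrt n$. We have $\omega^*=\Phi Zx^*$. With $y^*=-\sqrt n\beta^*$, the vector $s^*=Qx^*-A^Ty^*-e$ vanishes exactly at the points on the margin.

Take $B=\{1,\dots,n\}$. Let $\psi$ be the sum of $C\sum_i\max\{0,-s_i\}$ and the indicator of zero in the last coordinate. The optimality conditions are then the inclusion in (2).

Comparison with the feasible point $0$ gives $\|x^*\|\le2\kappa\sqrt n$. Since $s^*$ vanishes on at least half of the coordinates, $|y^*|\le\sqrt2\,\|Qx^*-e\|$. We may therefore take $R=\mathcal O(\kappa\sqrt n)$.

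The point $e$ is also feasible, so $(Qx^*-e)^T(e-x^*)\ge0$. This gives $\|x^*\|\ge\sqrt n/2$, and hence $\|\omega^*\|\ge\frac12\sqrt{n/\kappa}$. By Proposition 1,
$$\|\Phi Z\bar x-\omega^*\|=\|\bar x-x^*\|_Q\le R\sqrt{2/T}.$$

For a suitable $\Pi$, the vectors $\bar w$ and $s^*$ vanish simultaneously on at least $n/2$ coordinates. Restrict the identity $A^T(\bar y-y^*)=Q(\bar x-x^*)-(\bar s-s^*)$ to these coordinates and use $\|\bar w-\bar u\|\le4R/T$. We get $|\bar y-y^*|=\mathcal O(R/\sqrt T)$.

Thus $T=\mathcal O(\kappa^3/\epsilon^2)$ suffices. The implementation in Theorem 1 applies unchanged. Amplitude amplification prepares the state, and (F4) estimates $\bar y$. ∎

## 6. Discussion

For well-scaled problems, the quantum cost of the sign constraints in LCQO is linear in the number of mistakes in the guessed active set. With few mistakes, LCQO retains the exponential speedup of QLSAs. With no useful guess, no quantum method avoids the factor $n$ that QIPMs pay for tomography. Dense problems then require $n^{1.5-o(1)}$ entry queries, even for the optimal value.

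Theorem 1 does not replace QIPMs when a dense classical solution of high accuracy is needed. Its accuracy is relative to the Euclidean scale $R$, and its dense output is quantum. It also takes the bound $k$ as a promise, which it does not verify. Since value estimation includes amplitude estimation, a bound free of $n$ must grow at least as $1/\epsilon$. The optimal exponent, between 1 and 5, remains open.

## Appendix A. Proof of Lemma 1

After a constant rescaling, the block-encoding has normalization 1. Measuring its output then returns index $i$ with probability $a_i^2$.

Take $S$ samples, and let $r_i$ be the square root of the observed frequency of $i$. The Chernoff bound gives
$$\Pr\big[\,|r_i-|a_i||>\tau/8\,\big]\le2\exp(-\Omega(S\tau^2)).$$
Thus $S=\tilde{\mathcal O}(\tau^{-2})$ samples suffice for all $i$ simultaneously. The vector $r$ has at most $S$ nonzero entries and norm at most 1. It can be block-encoded as a stored vector, in the way described in the proof of Theorem 1.

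Repeat the procedure for $(a+r)/2$ to obtain $r'$, and put $\tilde a=2r'-r$. Since $\big|a_i+|a_i|\big|-|a_i|=a_i$, we have $\|\tilde a-a\|_\infty\le\tau/2$. The vector with entries
$$\hat a_i=\operatorname{sign}(\tilde a_i)\max\{|\tilde a_i|-\tau/2,\,0\}$$
is then a $\tau$-shrinkage of $a$ with at most $2S$ nonzero entries. ∎

## Appendix B. Proof of Lemma 4

Split $w$ into blocks $w_{(1)},\dots,w_{(\ell)}$, and put $X_l=D_lU^Tw_{(l)}$. Then $G^Tw=\sum_lX_l$. Given $\xi$, the vectors $X_l$ are independent and identically distributed, with $\mathbb E[\|X_l\|^2\mid\xi]=\mathcal O(r)$. Let $\Psi=\mathbb E[X_l\mid\xi]$. It follows that
$$\mathbb E\|G^Tw/\ell-\Psi\|^2=\mathcal O(r/\ell).$$

Averaging over the signs gives
$$\Psi_i=\sum_tU_{ti}\sin(U_{ti}\xi_i)\,P_{ti},\qquad P_{ti}=\prod_{j\ne i}\cos(U_{tj}\xi_j).$$
Put $\varepsilon=\Lambda/r$. By (6), $U_{tj}^2\le\varepsilon$ for all $t$ and $j$.

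Both densities $\nu_\sigma$ have variance $V$ and a finite fourth moment. Hence, for $|\omega|\le1$,
$$\mathbb E\cos(\omega\xi_j)=\exp(-V\omega^2/2)+\mathcal O(\omega^4),\qquad\mathbb E\cos^2(\omega\xi_j)=\exp(-V\omega^2)+\mathcal O(\omega^4).$$
For numbers in $[-1,1]$, the difference of two products is at most the sum of the differences of their factors. The rows of $U$ are unit vectors, so
$$\mathbb EP_{ti}=\chi+\mathcal O(\varepsilon),\qquad\mathbb EP_{ti}^2=\chi^2+\mathcal O(\varepsilon).$$
Therefore $\mathbb E(P_{ti}-\chi)^2=\mathcal O(\varepsilon)$.

The columns of $U$ are also unit vectors, so
$$\Psi_i-\chi\xi_i=\sum_tU_{ti}\big(\sin(U_{ti}\xi_i)-U_{ti}\xi_i\big)P_{ti}+\xi_i\sum_tU_{ti}^2(P_{ti}-\chi).$$
Since $|\sin a-a|\le a^2$, the first term is at most $\sqrt\varepsilon\,\xi_i^2$ in absolute value. The second term has mean square $\mathcal O(\varepsilon)$, by Jensen's inequality and the independence of $\xi_i$ from the $P_{ti}$. Summing over $i$ gives $\mathbb E\|\Psi-\chi\xi\|^2=\mathcal O(\Lambda)$, which proves the lemma. ∎

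## References

1. Wu, Z.; Mohammadisiahroudi, M.; Augustino, B.; Yang, X.; Terlaky, T. An inexact feasible quantum interior point method for linearly constrained quadratic optimization. *Entropy* **2023**, 25, 330.
2. Harrow, A.W.; Hassidim, A.; Lloyd, S. Quantum algorithm for linear systems of equations. *Phys. Rev. Lett.* **2009**, 103, 150502.
3. Kerenidis, I.; Prakash, A. A quantum interior point method for LPs and SDPs. *ACM Trans. Quantum Comput.* **2020**, 1.
4. Mohammadisiahroudi, M.; Wu, Z.; Sampourmahani, P.; Harkness, A.; Terlaky, T. Quantum interior point methods: A review of developments and an optimally scaling framework. arXiv:2512.06224.
5. Augustino, B.; Leng, J.; Nannicini, G.; Terlaky, T.; Wu, X. A quantum central path algorithm for linear optimization. arXiv:2311.03977.
6. Nannicini, G. Fast quantum subroutines for the simplex method. *Oper. Res.* **2024**, 72.
7. van Apeldoorn, J.; Gilyén, A.; Gribling, S.; de Wolf, R. Quantum SDP-solvers: Better upper and lower bounds. *Quantum* **2020**, 4, 230.
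8. Apers, S.; Gribling, S. Quantum speedups for linear programming via interior point methods. arXiv:2311.03215.
9. Rebentrost, P.; Mohseni, M.; Lloyd, S. Quantum support vector machine for big data classification. *Phys. Rev. Lett.* **2014**, 113, 130503.
10. Mori, H.; Kikuchi, Y.; Benedetti, M.; Rosenkranz, M. Sparsity-dependent complexity lower bound of quantum linear system solvers. arXiv:2601.16697.
11. Childs, A.M. Quantum lower bounds for convex optimization and real matrix-vector query problems. arXiv:2609.05679.
12. Augustino, B.; et al. Near-optimal quantum lower bounds for convex optimization via Fourier rank. arXiv:2609.09035.
13. Chen, Y.; Gilyén, A.; de Wolf, R. A quantum speed-up for approximating the top eigenvectors of a matrix. arXiv:2405.14765.
14. Lions, P.L.; Mercier, B. Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.* **1979**, 16, 964–979.
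15. Eckstein, J.; Bertsekas, D.P. On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators. *Math. Program.* **1992**, 55, 293–318.
16. Langford, J.; Li, L.; Zhang, T. Sparse online learning via truncated gradient. *J. Mach. Learn. Res.* **2009**, 10, 777–801.
17. Berry, D.W. High-order quantum algorithm for solving linear differential equations. *J. Phys. A* **2014**, 47, 105301.
18. Bun, M.; Thaler, J. A nearly optimal lower bound on the approximate degree of AC⁰. *FOCS* **2017**.
19. Aaronson, S.; Ambainis, A. Forrelation: A problem that optimally separates quantum from classical computing. *SIAM J. Comput.* **2018**, 47, 982–1038.
20. Gilyén, A.; Su, Y.; Low, G.H.; Wiebe, N. Quantum singular value transformation and beyond. *STOC* **2019**; arXiv:1806.01838.
21. Brassard, G.; Høyer, P.; Mosca, M.; Tapp, A. Quantum amplitude amplification and estimation. *Contemp. Math.* **2002**, 305, 53–74.
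22. Beals, R.; et al. Efficient distributed quantum computing. *Proc. R. Soc. A* **2013**, 469, 20120686.
23. Low, G.H. Hamiltonian simulation with nearly optimal dependence on spectral norm. *STOC* **2019**.
24. Kerenidis, I.; Landman, J.; Prakash, A. Quantum algorithms for deep convolutional neural networks. *ICLR* **2020**.
25. Grover, L.; Rudolph, T. Creating superpositions that correspond to efficiently integrable probability distributions. arXiv:quant-ph/0208112.
26. Rudelson, M.; Vershynin, R. Sparse reconstruction by convex relaxation: Fourier and Gaussian measurements. *CISS* **2006**; arXiv:math/0602559.
27. Beals, R.; Buhrman, H.; Cleve, R.; Mosca, M.; de Wolf, R. Quantum lower bounds by polynomials. *J. ACM* **2001**, 48, 778–797.
28. Winston, E.; Kolter, J.Z. Monotone operator equilibrium networks. *NeurIPS* **2020**.
29. Lee, T.; Mittal, R.; Reichardt, B.W.; Špalek, R.; Szegedy, M. Quantum query complexity of state conversion. *FOCS* **2011**.
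30. Kimmel, S. Quantum adversary (upper) bound. *ICALP* **2012**; arXiv:1101.0797.
31. Hsu, D.; Muthukumar, V.; Xu, J. On the proliferation of support vectors in high dimensions. *AISTATS* **2021**.
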